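# The cost of outliers in reduced-rank regression with unknown error covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

She and Chen determined the minimax prediction rate of reduced-rank regression with mean-shift outliers when the error covariance is known up to scale. We study how far their result extends to an unrestricted, unknown covariance, under Gaussian errors and Mahalanobis loss. With $n$ observations, $m$ responses, a design of rank $q$ and at most $J\ge1$ outliers, the answer depends on $D=n-q-m$. If $D<J$, then for every design the raw response matrix is the only estimator with bounded risk. Above this threshold, the outliers have the effect of adding $(en/J)^{2J/(D-J)}$ to the rank. We prove an upper bound of this form for every design, when $D-J$ exceeds both a constant and a fixed fraction of $J$. A lower bound for the least favourable design matches it up to a logarithmic factor and an arbitrarily small change of exponent, provided that $J$ exceeds a constant, $J\le n^{1-\varepsilon}$ and $J\log(en/J)\le m$. Finally, if detecting a planted sparse vector is hard, then no polynomial-time estimator has risk $o(nm)$ when $m\le n$ and $Jm\ge n^{3/2+\varepsilon}$.

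## 1 Introduction

Let $Y\in\mathbb R^{n\times m}$ be a response matrix and $X\in\mathbb R^{n\times p}$ a fixed design of rank $q$. The mean-shift model of She and Chen (2017) is
$$
Y=\Theta+\mathcal E\Sigma^{1/2},\qquad \Theta=XB+C. \tag{1}
$$
Here $B$ has rank at most $r$, the outlier matrix $C$ has at most $J$ nonzero rows, and $\mathcal E$ has independent $N(0,1)$ entries. Throughout, $1\le r\le q\wedge m$ and $1\le J\le n/2$. We measure error by $\|(\hat\Theta-\Theta)\Sigma^{-1/2}\|_F^2$, which does not depend on the coordinates chosen for the responses. The raw estimator $\hat\Theta=Y$ has risk $nm$. When $\Sigma$ is known, Theorems 4 and 5 of She and Chen give the minimax rate
$$
P_o=r(q+m)+Jm+\lambda,\qquad \lambda=J\log(en/J), \tag{2}
$$
provided $r(q+m-r)\ge8$. This holds for every design, since only the column space of $X$ matters.

In practice $\Sigma$ is unknown. She and Chen suggest weighting by a pilot estimate, and leave aside the joint treatment of mean, covariance and outliers. The difficulty is circular: outliers are recognized in the metric of $\Sigma$, while $\Sigma$ must be estimated from the rows that are not outliers.

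Related work addresses parts of this problem. Without outliers, Bunea et al. (2011) and Giraud (2011) treat low-rank regression with an unknown scalar variance. Chételat and Wells (2012) and Gavish et al. (2023) study shrinkage with an estimated covariance matrix. Agulló et al. (2008) give an affine equivariant trimmed regression in the classical setting, and Gao (2020) obtains minimax rates for the coefficient matrix under Huber contamination. The closest phenomenon to ours was found by Verzelen (2012). In $k$-sparse univariate regression with a Gaussian design, the minimax risk grows like $\exp\{ck\log(p/k)/n\}$, with different constants $c$ in the upper and lower bounds.

We determine what the outliers cost in (1) when nothing is known about $\Sigma$. The governing quantities are
$$
D=n-q-m,\qquad T=(en/J)^{2J/(D-J)}\quad(D>J). \tag{3}
$$
In (2), the unknown positions of the outliers cost only $\lambda$. With unknown covariance they cost as much as $T$ additional units of rank, in the sense and under the conditions of Theorems 2 and 3. Small values of $D$ do occur. The Arabidopsis data analysed by She and Chen have $n=118$, $p=39$ and $m=62$, so $D=17$ for a design of full rank. Then $T$ is about $4$ for two outliers and about $77$ for six. These numbers are only indicative, because our constants are unspecified.

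Section 2 shows that the raw data cannot be improved upon when $D<J$, and constructs an estimator for larger $D$. Section 3 gives the upper and lower bounds. Section 4 establishes a conditional computational barrier. All proofs are in the Appendix.

We write $CS(A)$ for the column space of $A$, $A^+$ for its Moore–Penrose inverse, and $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ for its singular values, padded with zeros. Put
$$
\|A\|_2=\sigma_1(A),\qquad \|A\|_{(s)}^2=\sum_{j\le s}\sigma_j^2(A),\qquad \|A\|_{>s}^2=\sum_{j>s}\sigma_j^2(A).
$$
The orthogonal projection onto a subspace $L$ is $P_L$, with $P_L^\perp=I-P_L$ and $P_X=P_{CS(X)}$. For $S\subset\{1,\ldots,n\}$, $\mathbb R^S$ is the coordinate subspace and $P_S$ its projection. We abbreviate $L+\mathbb R^S$ to $L(S)$ and set $w=q\wedge m$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants depending at most on $\varepsilon$.

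## 2 Robust Reduced-Rank Regression with Unknown Covariance

### 2.1 Motivation

Define the minimax risks
$$
\mathcal R(X)=\inf_{\hat\Theta}\sup_{B,C,\Sigma}E\|(\hat\Theta-\Theta)\Sigma^{-1/2}\|_F^2,\qquad \mathcal R^*=\sup_{X:\ \mathrm{rank}(X)=q}\mathcal R(X),
$$
where $B$ and $C$ are as in (1) and $\Sigma$ ranges over all positive definite matrices. Estimators may depend on $r$ and $J$.

**Theorem 1.** *Suppose that $D<J$. For every design, any estimator with finite maximal risk equals $Y$ almost everywhere. In particular, $\mathcal R(X)=nm$.*

Thus, when $q+m\ge n$, allowing for a single outlier removes all benefit of rank reduction, even at rank one. The reason is that the response combinations $Ya$ that can be written as a vector in $CS(X)$ plus $J$ outliers span the column space of $Y$. Any of them could be nearly noiseless, so none may be altered.

### 2.2 An equivariant estimator

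When $D$ is small relative to $m$, even an uncontaminated sample covariance estimates $\Sigma^{-1}$ poorly. We therefore work directly with the column space of $Y$. For a subspace $L_0$ and sets $S',S$ of size $J$, let
$$
F_{L_0}(S',S)=\{P_{L_0(S'\cup S)}-P_{L_0(S')}\}\,Y\,\{P_{L_0(S)}^\perp Y\}^+ .
$$
This measures the outlyingness left in the rows $S$ after the rows $S'$ have been set aside.

Fix $\varepsilon\in(0,1)$, and define the rate function
$$
\Psi(\rho)=\rho(q+m)+\frac{\rho qm}{D+(\rho w)^{1/2}}+Jm+\lambda . \tag{4}
$$
The estimator uses the constants
$$
u=1+\frac\lambda D,\qquad \tau=T^{1+\varepsilon/2},\qquad a_s=s(m+J)+u\tau(m+\lambda),\qquad l=\left\lceil\frac{4\Psi(r+T^{1+\varepsilon})}{q+m}\right\rceil .
$$

**Algorithm 1.** The sets $S'$ and $S$ range over all sets of size $J$.

(a) Choose $S_1$ to minimize $\max_S\|F_{\{0\}}(S',S)\|_{>r}$ over $S'$.

(b) Choose $S_2$ to minimize $\max_S\max_{s\le m}\|F_{CS(X)}(S',S)\|_{(s)}^2/a_s$ over $S'$.

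(c) Put $\hat S=S_1\cup S_2$, $L=CS(X)+\mathbb R^{S_2}$ and $\hat F=P_{\hat S}^\perp P_LY(P_L^\perp Y)^+$. Let $U$ be the span of the leading $4l\wedge\mathrm{rank}(\hat F)$ left singular vectors of $\hat F$.

(d) Return $\hat\Theta=P_WY$, where $W=\mathbb R^{\hat S}\oplus U$.

Step (a) controls the outliers up to a matrix of low rank. Step (b) limits the contamination of the residuals used for weighting. Step (c) is a canonical correlation analysis with an inflated rank. The subspace $W$ is unchanged when $Y$ is multiplied on the right by a nonsingular matrix.

## 3 Nonasymptotic Minimax Analysis

The upper bound requires no condition on the design.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $d_0$ with the following property. If $D-J\ge\max(\varepsilon J,d_0)$, then for every $X$, every $B$ and $C$ as in (1), and every $\Sigma$, Algorithm 1 satisfies*
$$
E\|(\hat\Theta-\Theta)\Sigma^{-1/2}\|_F^2\lesssim\Psi(r+T^{1+\varepsilon}).
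$$
*Consequently $\mathcal R(X)\lesssim nm\wedge\Psi(r+T^{1+\varepsilon})$.*

**Remark 1.** If $D\ge\max(2\lambda,2d_0,w)$, the bound is of order $P_o$. In this range the rate of She and Chen is attainable with no knowledge of $\Sigma$, however ill-conditioned it is.

Our main result shows that the rank inflation is unavoidable, and that the constant $2$ in (3) is exact.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $J_0$ such that, if $J_0\le J\le n^{1-\varepsilon}$, $\lambda\le m$ and $D\ge J$, then*
$$
\mathcal R^*\gtrsim P_o+\frac{nm\wedge\Psi(r+T^{1-\varepsilon})}{\ell},\qquad \ell=\log\frac{en}{n-m}.
$$
*When $D=J$, the minimum is read as $nm$.*

The factor $\ell$ is bounded whenever $m/n$ is bounded away from one. Letting $\varepsilon$ tend to zero in the two theorems gives sharp thresholds.

**Corollary 1.** *Let $n\to\infty$ with $m\asymp n$ and $r$ bounded. Suppose that $J\to\infty$, that $J=n^{\alpha+o(1)}$ with $0\le\alpha<1$, and that $D/J\to\kappa\in(1,\infty)$. Put $\beta=2(1-\alpha)/(\kappa-1)$.*

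*(i) $\mathcal R^*=n^{2-o(1)}$ if and only if $\kappa\le3-2\alpha$.*

*(ii) If $q$ is bounded, then $\mathcal R^*=n^{1+\min\{1,\max(\alpha,\beta)\}+o(1)}$, whereas $P_o=n^{1+\alpha+o(1)}$.*

Indeed, $T=n^{\beta+o(1)}$. The second term of (4) is $O\{n(\rho n)^{1/2}\}$ in general and $O(\rho m)$ for bounded $q$. For $\alpha=0$, part (i) says that a polynomial improvement on the raw data requires more than three spare observations per outlier.

**Remark 2.** The exponent has a geometric explanation. Regressing one response on $X$ and the other responses leaves about $D$ dimensions. There the $\binom nJ$ outlier patterns give subspaces of codimension about $D-J$, whose union passes within an angle of roughly $T^{-1/2}$ of a typical vector. Outliers can therefore imitate noise whose variance is $T$ times the true one. In the proof, most of the outliers are used for this imitation, and the rest are hidden behind it.

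**Remark 3.** Theorem 3 concerns the least favourable design. It does not cover small $J$, nearly linear $J$, or $m<\lambda$. Theorems 1 and 3 also rely on $\Sigma$ being unrestricted, and say nothing about a covariance known to be diagonal or well conditioned.

## 4 Computation

Algorithm 1 searches over subsets. If $B=0$ and $\Sigma$ is known, no search is needed, since one can threshold the whitened rows. With unknown $\Sigma$, even this submodel contains a problem believed to be hard.

The planted sparse vector problem (Mao and Wein, 2021, Problem 1.6, rescaled) asks for a test between two laws of an $n\times k$ matrix $Y_0$. Under the null, its entries are independent $N(0,1)$. Under the alternative, $Y_0=(v,g_2,\ldots,g_k)O$, where the $g_j$ are standard Gaussian vectors and $O$ is Haar orthogonal. The entries of $v$ are $N(0,1/\pi)$ with probability $\pi$ and zero otherwise. All these variables are independent.

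Mao and Wein show that a class of spectral and low-degree tests fails when $k\pi$ exceeds $n^{1/2}$ by a polylogarithmic factor. The problem has been linked to robust sparse principal components by d'Orsi et al. (2020), and to clustering with unknown covariance by Davis et al. (2021).

**Theorem 4.** *Let $1\le k\le m\le n$, and let $X$ be arbitrary. Suppose that an estimator has risk at most $R$ whenever $B=0$, $C$ has at most $J$ nonzero rows, and the eigenvalues of $\Sigma$ lie in $[1/m,1]$. One call to this estimator, together with randomized polynomial-time linear algebra, gives a test for the planted problem with $\pi=J/(2n)$. Its two error probabilities sum to at most a universal constant times*
$$
\frac R{nm}+\frac km+\frac1J .
$$

**Remark 4.** Assume that no polynomial-time test has vanishing error when $k\pi\ge n^{1/2+\delta}$ for a fixed $\delta>0$. This hypothesis is unproved. Taking $k=\lfloor mn^{-\varepsilon/2}\rfloor$, it follows that no polynomial-time estimator has risk $o(nm)$ when $m\le n$ and $Jm\ge n^{3/2+\varepsilon}$. For example, let $q=r=1$, $m=n/4$ and $J=n^{0.6}$. The minimax risk is of order $n^{1.6}$ by Remark 1, but under the hypothesis efficient estimators cannot achieve $o(n^2)$.

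## Appendix A Proofs

### A.1 Notation and a Gaussian inequality

The letter $c$ denotes positive constants, large or small, that may change between occurrences. A standard Gaussian matrix has independent $N(0,1)$ entries. A matrix with columns in a given subspace is identified with its coordinates in an orthonormal basis.

**Lemma 1.** *Let $G$ be standard Gaussian, or $k^{1/2}$ times a Haar orthogonal matrix of order $k$. For fixed $A,A'$ and $x,s\ge1$, the ratios*
$$
\frac{\|AGA'\|_F^2}{\|A\|_F^2\|A'\|_F^2+x\|A\|_2^2\|A'\|_2^2},\qquad
\frac{\|AGA'\|_{(s)}^2}{s\|A\|_F^2\|A'\|_2^2+s\|A\|_2^2\|A'\|_F^2+x\|A\|_2^2\|A'\|_2^2}
$$
*have $L^{6x}$ norms bounded by a universal constant.*

This is standard. In the Gaussian case both norms of $AGA'$ are $\|A\|_2\|A'\|_2$-Lipschitz in $G$. One combines Gaussian concentration with Chevet's inequality $E\|AGA'\|_2\le\|A\|_F\|A'\|_2+\|A\|_2\|A'\|_F$; see Vershynin (2018). The Haar case follows by Jensen's inequality, as in Marcus and Pisier (1981), because the polar factor $O$ of a square Gaussian matrix satisfies $E(G\mid O)=c_kk^{1/2}O$ with $\inf_kc_k>0$.

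### A.2 Proof of Theorem 1

Let $\hat\Theta$ have maximal risk $R<\infty$. Fix $S$ of size $J$, and put $L=CS(X)+\mathbb R^S$, $k=n-\dim L$ and $H=P_L^\perp Y$. We claim that, for almost every $Y$,
$$
(\hat\Theta-Y)a=0\quad\text{whenever }Ya\in L. \tag{5}
$$
If $k\ge m$, then $\ker H=\{0\}$ almost everywhere and there is nothing to prove.

Otherwise, for $0<\delta<1$, draw $a$ uniformly from the unit sphere and, independently, $v\sim N\{0,(1-\delta^2)P_L\}$. Set $\Theta=va^\top$ and $\Sigma=I-(1-\delta^2)aa^\top$. These parameters belong to the model. Since $\Sigma^{1/2}a=\delta a$,
$$
E\|(\hat\Theta-Y)a\|_2^2\le2\delta^2(R+n). \tag{6}
$$
Given $a$, the matrix $P_LY$ is standard Gaussian on $L$. Relative to the product of the standard Gaussian and uniform laws, $(Y,a)$ therefore has density
$$
\delta^{-k}\exp\{-(\delta^{-2}-1)\|Ha\|_2^2/2\}.
$$
Almost every $H$ has rank $k$. For such $H$, rescale by $\delta$ the component of $a$ orthogonal to $\ker H$. As $\delta\to0$, the resulting measure in $a$ converges to a positive multiple of the uniform measure on the unit sphere of $\ker H$. Fatou's lemma and (6) give (5).

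Almost everywhere, $CS(X)+CS(Y)$ has codimension $\max(D,0)\le J-1$. By row reduction it is spanned by vectors with at most $J$ nonzero entries. For any $a$, write $Ya=\sum_iv_i$ with such vectors $v_i=Ya_i+Xb_i$. Each $a_i$ is covered by (5) for some $S$. So is $a-\sum_ia_i$, because $Y(a-\sum_ia_i)\in CS(X)$. Hence $(\hat\Theta-Y)a=0$ for all $a$. ∎

### A.3 Proof of Theorem 2

By equivariance, assume $\Sigma=I$. Let $S^*$ be a set of size $J$ containing the nonzero rows of $C$. Put
$$
d=D-J\asymp D,\qquad \rho=r+T^{1+\varepsilon},\qquad \Psi=\Psi(\rho),\qquad h=D+l,\qquad b=(m+D)/h.
$$
We shall use
$$
u^4\tau\lesssim\rho,\qquad u\le\rho\le l/4,\qquad \rho qb\lesssim\Psi,\qquad u^3\tau\lambda(1+b)\lesssim\Psi. \tag{7}
$$
The first two follow from $u\le1+\log T$ and the definition of $l$. For the third, $l\ge2\rho w/\{D+(\rho w)^{1/2}\}$ implies $h\gtrsim D+(\rho w)^{1/2}$. For the fourth, $\lambda b\le\lambda+um$, so it suffices to bound $u^3\tau\lambda$. If $D\ge q+m$, then $D\ge n/2\ge\lambda/2$, and $u$ and $\tau$ are bounded. Otherwise $\lambda\le u(q+m)$.

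**Lemma 2.** *(i) Let $H$ be a $k\times(k-d')$ matrix of independent normal entries with unit variance and arbitrary means, where $d'\ge d$. Then the $L^{sd/2}$ norm of $\sigma_s^2(H^+)$ is $\lesssim k/(d'+s)^2$.*

*(ii) Let $K$ and $L$ be fixed subspaces with $\dim K\le J$ and $d'=n-m-\dim L\ge d$, and let $H=P_L^\perp Y$. For $s\le d/2$, the $L^{s(d-s)/2}$ norm of $\sigma_s^2(P_K\mathcal EH^+)$ is $\lesssim(m+d')/d'$.*

We apply Lemma 2 to families indexed by one set of size $J$, which have at most $e^\lambda$ members. For $d_0$ large, $\tau^{(d-1)/2}\ge e^\lambda$. Also $sd\gtrsim\lambda$ when $s\ge u$. Markov's inequality and a union bound therefore give the following. Up to a common random factor with bounded sixth moment, the bounds of Lemma 2 hold pathwise over the family for all permitted $s\ge u$, and for $s=1$ with an extra factor $\tau$.

We apply Lemma 1 with $x=\lambda$, conditionally on $A$ and $A'$, to families indexed by two sets and by $s\le m$. These have at most $e^{3\lambda}$ members, so the largest ratio again has bounded sixth moment.

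Let $\xi\ge1$ be the largest of the finitely many random factors that arise, so that $E\xi^6\lesssim1$. We write $Z\preccurlyeq Z'$ if $Z\lesssim\xi^jZ'$ for some $j$. No chain of inequalities below needs $j>6$. The bounds hold simultaneously over the index sets, so they apply to the sets chosen by the algorithm.

*Step 1: a bound on the noise.* For a family as in Lemma 2(ii), we claim that
$$
d'\|P_K\mathcal EH^+\|_{(s)}^2\preccurlyeq a_s\qquad(s\le m). \tag{8}
$$
Suppose that $d'\le m$. If $\lceil u\rceil\le d/2$, Lemma 2(ii) at the indices $1$ and $\lceil u\rceil$ bounds the left side by $(u\tau+s)m$. Otherwise the rank is at most $J\lesssim d\lesssim u$, and the index $1$ suffices.

Suppose instead that $d'>m$. By Lemma 2(i), $d'\sigma_j^2(H^+)\preccurlyeq\tau$ for all $j$, and $d'\sigma_j^2(H^+)\preccurlyeq1$ for $j\ge u$. By Lemma 1, $\|P_K\mathcal E\|_{(s)}^2\preccurlyeq s(m+J)+\lambda$. Now (8) follows from $\|AA'\|_{(s)}^2\le\sum_{j\le s}\sigma_j^2(A)\sigma_j^2(A')$ and $J\le\lambda$.

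*Step 2: the selected sets.* We treat steps (a) and (b) together. If $L_0=\{0\}$, let $\mathcal N=\ker(XB)$. If $L_0=CS(X)$, let $\mathcal N=\mathbb R^m$. Put $d_*=n-m-\dim L_0$. Every subspace $L_0(S)$ has $d'\asymp d_*$.

The matrix $F_{L_0}(S^*,S)$ has the form $P_K\mathcal EH^+$, plus a matrix of rank at most $r$ when $L_0=\{0\}$. By (8) and the definitions of $S_1$ and $S_2$,
$$
d_*\|F_{\{0\}}(S_1,S^*)\|_{>r}^2\preccurlyeq a_{J\wedge m},\qquad d_*\|F_{CS(X)}(S_2,S^*)\|_{(s)}^2\preccurlyeq a_s, \tag{9}
$$
each with its own $d_*$.

Let $R_0$ be an orthonormal basis of $\mathcal N\cap\ker C$. Let $R$ be an orthonormal basis of its orthogonal complement in $\mathcal N$, so that $R$ has at most $J\wedge m$ columns. Put $A=R-R_0(P_{L_0}^\perp\mathcal ER_0)^+\mathcal ER$. Then
$$
P_{L_0}^\perp YA=P_{L_0}^\perp CR+Q\mathcal ER,
$$
where $Q$ projects onto $\{L_0+CS(\mathcal ER_0)\}^\perp$. This projection is independent of $\mathcal ER$. Its rank is at most $2d_*$, because $r\le q$ and $J\le D$. Lemma 1 with $x=1$ gives $\|Q\mathcal ER\|_2^2\preccurlyeq d_*$.

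For any $S'$, let $K$ be the orthogonal complement of $L_0(S')$ in $L_0(S'\cup S^*)$. Since $P_{L_0(S^*)}^\perp Y$ has full column rank, $P_KYA=F_{L_0}(S',S^*)P_{L_0(S^*)}^\perp YA$. This reads
$$
P_{L_0(S')}^\perp CR=F_{L_0}(S',S^*)P_{L_0(S^*)}^\perp Q\mathcal ER-P_KQ\mathcal ER .
$$
By Lemma 1, $\|P_KQ\mathcal ER\|_{(s)}^2\preccurlyeq a_s$. When $L_0=\{0\}$, the matrix $\Theta-CRR^\top$ has rank at most $r$. Also $a_{J\wedge m}\lesssim\Psi$ by (7). With $L$ as in step (c) and $M=P_L^\perp\Theta=P_L^\perp C$, we conclude from (9) that
$$
\|P_{\hat S}^\perp\Theta\|_{>2r}^2\preccurlyeq\Psi,\qquad \|M\|_{(s)}^2\preccurlyeq a_s,\qquad \|M\|_F^2\preccurlyeq\Psi. \tag{10}
$$

*Step 3: the discarded part of $\hat F$.* The following objects are defined for each fixed pair $(S_1,S_2)$, and independence statements refer to a fixed pair. Let $R_1$ consist of the leading $2r$ right singular vectors of $P_{\hat S}^\perp\Theta$, omitting any with singular value zero. Put
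$$
\Delta=P_{\hat S}^\perp\Theta(I-R_1R_1^\top),\qquad \Delta'=\Delta-P_{\hat S}^\perp M,\qquad G=P_{\hat S}^\perp P_L\mathcal E,\qquad H=P_L^\perp Y.
$$
Then $G$ is independent of $H$, and $P_{\hat S}^\perp P_L$ is a contraction of rank at most $q$.

The matrix $\Delta'$ has rank at most $2J$, and $\|\Delta'\|_F^2\preccurlyeq\Psi$. If $m\ge q$, then $l\ge2J$. If $m<q$, then $\Psi/l\le q$. In either case $\sigma_{l+1}^2(\Delta')\preccurlyeq q$.

Let $N$ be $H^+$ with its $l$ largest singular values set to zero. Lemma 2(i) gives
$$
\|N\|_2^2\preccurlyeq \frac bh,\qquad \|N\|_F^2\preccurlyeq\sum_{l<s\le m}\frac{m+D}{(D+s)^2}\le\frac mh. \tag{11}
$$
Now $\hat F=(P_{\hat S}^\perp\Theta R_1R_1^\top+\Delta'+G)H^+$ differs from $(\Delta'+G)N$ by a matrix of rank at most $2r+l\le2l$. By Weyl's inequality, Lemma 1 and $\sigma_{l+1}^2(GN)\le\|GN\|_{(l)}^2/l$,
$$
\|P_W^\perp\hat F\|_2^2\le\{\sigma_{l+1}(\Delta')\|N\|_2+\sigma_{l+1}(GN)\}^2\preccurlyeq\frac{m+qb+\lambda b/l}{h}. \tag{12}
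$$

*Step 4: the bias.* Put $Z=HR_1=MR_1+P_L^\perp\mathcal ER_1$ and $t=u^2\tau$. By (10) and Lemma 1,
$$
\|Z\|_F^2\preccurlyeq(r+t)(m+D),\qquad \|Z\|_2^2\preccurlyeq t(m+D). \tag{13}
$$
Let $R_2$ be an orthonormal basis of $\ker\Theta$. Since $R_1^\top R_2=0$, the matrix $H_2=HR_2$ is standard Gaussian on $L^\perp$ and independent of $(G,Z)$. Let $N_2$ be $H_2^+$ with its $l$ largest singular values set to zero. It also satisfies (11).

Put $A=R_1-R_2N_2Z$. Then $\Theta A=\Theta R_1$ and $HA=Q_2Z$, where $Q_2=P_L^\perp-H_2N_2$ is a projection of rank at most $D+r+J+l\le2h$. Writing $\Theta=P_LY-P_L\mathcal E+M$, we obtain
$$
P_W^\perp\Theta R_1=P_W^\perp(\hat FQ_2Z-GR_1+GN_2Z+MR_1). \tag{14}
$$

The law of $H_2$ is invariant under rotations of $L^\perp$, whose dimension is of order $m+D$. The Haar case of Lemma 1, with (13) and $\lambda\le uh$, gives
$$
\|Q_2Z\|_F^2\preccurlyeq h(r+t)+\lambda t\lesssim h\rho .
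$$
Together with (12) and (7), this yields $\|P_W^\perp\hat FQ_2Z\|_F^2\preccurlyeq\Psi$. Likewise, the Haar case followed by the Gaussian case gives
$$
\begin{aligned}
\|GN_2Z\|_F^2&\preccurlyeq(r+t)\|GN_2\|_F^2+\lambda t\|GN_2\|_2^2\\
&\preccurlyeq\rho(qm+\lambda b)/h+ut(m+qb+\lambda b)\lesssim\Psi .
\end{aligned}
$$
Finally, $\|GR_1\|_F^2\preccurlyeq qr+\lambda$. From (10) and (14),
$$
\|P_W^\perp\Theta\|_F^2\le\|P_W^\perp\Theta R_1\|_F^2+\|\Delta\|_F^2\preccurlyeq\Psi .
$$

*Step 5: the variance.* The space $U$ has dimension at most $4l$. It lies in $P_{\hat S}^\perp CS(X)$, which has dimension at most $q$ and depends only on $\hat S$. Lemma 1 gives
$$
\|P_W\mathcal E\|_F^2\preccurlyeq Jm+l(q+m)+\lambda\lesssim\Psi.
$$
The loss equals $\|P_W^\perp\Theta\|_F^2+\|P_W\mathcal E\|_F^2$, so taking expectations proves the theorem. ∎

### Proof of Lemma 2

We use a determinant version of the random-direction argument of Sankar et al. (2006). The $L^\nu$ norm of $\chi_k^2$ is of order $k+\nu$ for $\nu\ge1$. That of $1/\chi_k^2$ is $O(1/k)$ for $2\nu\le k-1$.

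First, let $V$ be a random positive semidefinite matrix with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $Q$ be an independent standard Gaussian matrix with $s$ columns. The Cauchy–Binet formula in an eigenbasis of $V$ gives $\det(Q^\top VQ)\ge\mu_s^s\det(Q_1)^2$, where $Q_1$ is an $s\times s$ standard Gaussian matrix independent of $V$. Hence
$$
E\mu_s^{s\nu}\le(c/\nu)^{s\nu}E\det(Q^\top VQ)^\nu,\quad\text{and more precisely}\quad E\mu_s^{s\nu}\le\frac{E\det(Q^\top VQ)^\nu}{\prod_{j=1}^sE(\chi_j^2)^\nu}. \tag{15}
$$

Second, for $H$ as in (i) and a fixed $A$ of full column rank $s$,
$$
E\det\{A^\top(H^\top H)^{-1}A\}^\nu\le\det(A^\top A)^\nu\prod_{j=1}^sE(\chi_{d'+j}^2)^{-\nu}. \tag{16}
$$
To see this, rotate $CS(A)$ onto the last $s$ coordinates. The determinant is then $\det(A^\top A)$ divided by the product of the squared distances of the last $s$ columns of $H$ from the spans of their predecessors. Given its predecessors, each squared distance is noncentral chi-squared, and so stochastically dominates the central variable.

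For (i), take $V=(H^\top H)^{-1}$ and $\nu=d'/2$. Since $\det(Q^\top Q)$ is a product of independent chi-squared variables, (15) and (16) give
$$
E\mu_s^{s\nu}\le\prod_{j=1}^s\left\{\frac{ck}{(d'+j)^2}\right\}^\nu\le\left\{\frac{ck}{(d'+s)^2}\right\}^{s\nu}.
$$

For (ii), take $V=P_K\mathcal E(H^\top H)^{-1}\mathcal E^\top P_K$ on $K$, and $\nu=(d'-s)/2$. We may assume $s\le m\wedge\dim K$. Condition on $Q$, and let $O$ be an orthonormal basis of $CS(Q)$. The matrix $H'=P_{L+CS(O)}^\perp Y$ satisfies $H'^\top H'\preceq H^\top H$ and has at least $m+d'-s$ rows. It is independent of the standard Gaussian matrix $\mathcal E^\top O$. Applying (16) to $H'$ and $A=\mathcal E^\top O$, and then (15), gives
$$
E\mu_s^{s\nu}\le\{c(J+d')(m+d')/d'^2\}^{s\nu}.
$$
The claim follows because $J\lesssim d'$. ∎

### A.4 Proof of Theorem 3

For $J_0\ge8$ we have $m\ge\lambda\ge8$, so (2) gives $\mathcal R^*\gtrsim P_o$. Let $g(\rho)$ be the second term of (4), which is increasing and subadditive. We shall choose a small constant $c_1$ and a large constant $T_0$, and then take $J_0$ large. It suffices to prove that
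$$
\mathcal R^*\gtrsim g(r)/\ell \tag{17}
$$
and that, when $T^{1-\varepsilon}\ge T_0$,
$$
\mathcal R^*\gtrsim\{\rho n+g(\rho)\}/\ell,\qquad \rho=T^{1-\varepsilon}\wedge c_1m. \tag{18}
$$
Here $T=\infty$ if $D=J$.

*Step 1: reduction by invariance.* Suppose that $1\le s\le r\wedge(m/2)$ and $D\le n/2$, so that $ns\lesssim P_o$. Take $X$ with $q$ columns. Split $Y=(Y',Y'')$ into $m'=m-s$ and $s$ columns, and consider the submodel in which the first $m'$ columns of $B$ and $C$ vanish. The submodel and the loss are invariant under
$$
(Y',Y'')\mapsto(Y'A_1,\ Y''+Y'A_2+XA_3),
$$
where $A_1$ is upper triangular with positive diagonal. These maps form a solvable group. As in James and Stein (1961), the Hunt–Stein argument lets us restrict to equivariant estimators.

For completeness, the estimators whose maximal risk on the submodel is at most a given $R>\mathcal R(X)$ form a nonempty convex set. It is bounded in $L^2$ of the standard Gaussian law, and closed by Fatou's lemma, so it is weakly compact. The group acts on it affinely. Each map is weakly continuous, as one sees by testing against bounded functions of compact support. The Markov–Kakutani theorem, applied along the derived series, gives a fixed point.

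Let $Y'=QV$ be the QR decomposition, and put $U=CS(X)+CS(Y')$ and $z=P_U^\perp Y''$. Write $Y''=Qa+Xb+z$. Then $Qa=\Pi Y''$, where
$$
\Pi=Y'(P_X^\perp Y')^+
$$
depends only on $CS(X)$ and $CS(Y')$. The group acts freely with cross-section $(Q,z)$. By Fubini's theorem, the fixed point is almost everywhere of the form
$$
\hat\Theta=(KV,\ Ka+K_0+Xb),
$$
where $K$ and $K_0$ are functions of $(X,Q,z)$.

Take $\Sigma=I$ and place a prior on the mean of $Y''$. Let $\Omega_0$ be the sum of the conditional covariance matrices of the columns of $Y''$ given $(U,z)$, and put $\Omega=Q^\top\Pi\Omega_0\Pi^\top Q$. The factor $V$ is independent of $(Q,Y'')$, and
$$
\Lambda=E(VV^\top)=\mathrm{diag}(n+m'+1-2i)_{i\le m'},\qquad \mathrm{tr}(\Lambda^{-1})/m'\le2\ell/n .
$$
The last $s$ columns of $\hat\Theta-Y$ equal $(K-Q)a+K_0-z$. Hence
$$
2(R+ns)\ge E[\mathrm{tr}(K\Lambda K^\top)+\mathrm{tr}\{(K-Q)\Omega(K-Q)^\top\}].
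$$
For any $0\preceq\Omega_1\preceq\Omega$, completing the square shows that the integrand is at least $\mathrm{tr}\,\Omega_1-\mathrm{tr}(\Lambda^{-1}\Omega_1^2)$.

Now average over a standard Gaussian design $X$, independent of the prior. Given $X$, $CS(Y')$ and $z$, the basis $Q$ is uniformly distributed. If $Q\Omega_1Q^\top$ does not depend on this basis, then $E\,\mathrm{tr}(\Lambda^{-1}\Omega_1^2)\le(2\ell/n)E\,\mathrm{tr}\,\Omega_1^2$. Optimizing over the multiples $x\Omega_1$ with $0\le x\le1$ gives
$$
\mathcal R^*\gtrsim\min\left\{E\,\mathrm{tr}\,\Omega_1,\ \frac n\ell\,\frac{(E\,\mathrm{tr}\,\Omega_1)^2}{E\,\mathrm{tr}\,\Omega_1^2}\right\}. \tag{19}
$$

*Step 2: posterior spread implies large risk.* Call the prior *$(\rho,l)$-spread* if there is a function $\Omega_0'$ of $(U,z)$ such that
$$
0\preceq\Omega_0'\preceq\Omega_0,\qquad \mathrm{tr}\,\Omega_0'\le\rho n,\qquad \|\Omega_0'\|_2\le\rho n/l,\qquad E\,\mathrm{tr}\,\Omega_0'\gtrsim\rho n .
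$$
Suppose that this holds, and that $\sigma_j^2(\Pi)\ge\omega>0$ with probability bounded away from zero.

Given $U$ and $Y''$, the law of $(X,Y')$ is invariant under rotations of $U$. The singular values of $\Pi$ are independent of $(U,z)$. Given all of these, its leading $j$ right singular vectors form a uniform orthonormal frame $\Phi$ in $U$, ties being broken at random.

On the event $\sigma_j^2(\Pi)\ge\omega$, the ordered eigenvalues of $\Omega$ dominate those of $\omega\Phi^\top\Omega_0'\Phi$. Define $\Omega_1$ to have the latter eigenvalues and the eigenvectors of $\Omega$, and set $\Omega_1=0$ off the event. Since $\dim U\ge n/4$, the moments of a uniform frame give
$$
E\,\mathrm{tr}\,\Omega_1\gtrsim\omega j\rho,\qquad E\,\mathrm{tr}\,\Omega_1^2\lesssim\omega^2\rho^2(j+j^2/l).
$$
The two terms in the second bound come from the diagonal and off-diagonal entries of $\Phi^\top\Omega_0'\Phi$. By (19),
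$$
\mathcal R^*\gtrsim\min\{\omega j\rho,\ n(j\wedge l)/\ell\}. \tag{20}
$$

We use two choices of $(j,\omega)$. Put $H=P_X^\perp Y'$, a standard Gaussian matrix of size $(m+D)\times m'$.

(a) *If $D+s\le j\le w/4$, we may take $\omega\asymp qm/j^2$.* The $i$th smallest singular value of a $k\times k$ standard Gaussian matrix is at most $cik^{-1/2}$ with probability at least $1/2$ (Szarek, 1991; Wei, 2017, Theorem 1.6). Complete $H$ to a square matrix by adding $D+s$ columns. By interlacing, the $2j$ smallest singular values of $H$ are at most $cjm^{-1/2}$ with probability at least $1/2$. On the corresponding right singular vectors, $P_XY'$ is an independent $q\times2j$ Gaussian matrix. Its $j$th singular value is $\gtrsim q^{1/2}$ with probability at least $1/2$. The claim follows from $P_X\Pi=P_XY'H^+$.

(b) *If $j=\lfloor m'/4\rfloor$, we may take $\omega\asymp n/(m+D)$.* Indeed $Y'=\Pi H$. With probability at least $1/2$, both $\sigma_j^2(Y')\gtrsim n$ and $\|H\|_2^2\lesssim m+D$.

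For $s\le\rho$, let $j=\lceil D+s+(\rho w)^{1/2}\rceil\asymp D+(\rho w)^{1/2}$. If $j>w/4$, then $g(\rho)\lesssim\rho(q+m)$. If $j\le w/4$, the conditions of Step 1 hold. A $(\rho,l)$-spread prior with $l\ge j$ then gives $\mathcal R^*\gtrsim g(\rho)/\ell$, by (a), (20) and $nj^2\ge\rho qm$.

*Step 3: the priors.* For (17), take $s=r$ and mean zero. Then $\Omega_0=rP_U$, so the prior is $(r,n)$-spread. For (18), take $s=1$ and use the following lemma.

**Lemma 3.** *For suitable $c_1$, $T_0$ and $J_0$, and $\rho$ as in (18), we have $D\le2\lambda\le n/4$. Moreover, there is a $(\rho,l)$-spread prior on vectors with $J$ nonzero entries, where $l=\lceil D+1+(\rho m)^{1/2}\rceil$.*

Since $D\le2m$ and $\rho\le l\wedge m$, choice (b) in (20) gives $\mathcal R^*\gtrsim\rho n/\ell$. The last paragraph of Step 2 supplies the term $g(\rho)/\ell$. This proves (18). ∎

### Proof of Lemma 3

As $T\ge T_0$, we have $D-J\le2\lambda/\log T_0$. Also $\lambda\le n^{1-\varepsilon}\log(en)$. The first assertion follows for large $T_0$ and $J_0$. We may also assume $\rho\ge T_0\ge128$.

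*The prior.* Put $\eta=\varepsilon^2/4$, $J_2=\lceil\eta J\rceil$, $J_1=J-J_2$, $b=\lfloor n/J\rfloor$ and $k=D+1$. Take $J$ disjoint blocks of $b$ coordinates, and choose one position uniformly and independently in each. Let $g_1$ have independent uniform $[1,2]$ entries at the first $J_1$ positions, and let $g_2$ have ones at the remaining $J_2$ positions. All other entries are zero. The last response is
$$
y=y_1+(\rho n/J_2)^{1/2}g_2,\qquad y_1=(\rho n/J_1)^{1/2}g_1+\zeta,\qquad \zeta\sim N(0,I_n).
$$

Put $\gamma=(k-J_1)/2\ge1/2$. Since $\rho\le T^{1-\varepsilon}\wedge n$ and $\lambda\ge\varepsilon J\log n$, for large $J_0$ we have
$$
\gamma\log\rho\le(1-\varepsilon)\lambda+\eta J\log n\le(1-3\eta)\lambda\le J_1\log b. \tag{21}
$$
The subspace $U^\perp$ is uniform of dimension $k$ and independent of $y$. Represent it as the row space of a $k\times n$ standard Gaussian matrix $G$. Then $(U,z)$ is a function of $(G,Gy)$.

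*The first group of outliers masks the second.* We show that the mutual information $\mathcal I$ between $g_2$ and $(G,Gy)$ is $O(D)$. In terms of differential entropy,
$$
\mathcal I=\mathrm h(Gy\mid G)-\mathrm h(Gy_1\mid G).
$$
The first term is at most $(k/2)\log(c\rho n)$, because $E\|y\|_2^2\le6\rho n$. Let $f_G$ be the conditional density of $Gy_1$, and let primes denote independent copies. By Jensen's inequality,
$$
-\mathrm h(Gy_1\mid G)\le\log E\int f_G^2=\log E(2\pi\|y_1-y_1'\|_2^2)^{-k/2}.
$$

For a fixed vector $v$, split $\zeta$ into its coordinate $\zeta_1$ along $v$ and the remainder $\zeta_\perp$. Then
$$
n+\|v\|_2^2\le2\|v+2^{1/2}\zeta\|_2^2\left(1+\frac n{2\|\zeta_\perp\|_2^2}\right)\left(1+\frac{2\zeta_1^2}n\right).
$$
The last two factors are independent. Their moments of order $k/2$ are at most $c^k$, since $k\le n/2$. With $\Delta=\|g_1-g_1'\|_2^2/J_1$, it follows that
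$$
\mathcal I\le ck+\log E(\rho^{-1}+\Delta)^{-k/2}. \tag{22}
$$

For $0<x\le1$, put $\theta=1/x+\log b$. A block contributes at least $2$ to $\|g_1-g_1'\|_2^2$ unless the two positions coincide. The Laplace transform of its contribution at $\theta$ is therefore at most
$$
e^{-2\theta}+b^{-1}(\pi/\theta)^{1/2}\le cx^{1/2}/b.
$$
Chernoff's bound gives $\mathrm{pr}(\Delta\le x)\le(cx^{1/2}b^{x-1})^{J_1}$. By (21), for integers $1\le i\le\log\rho$,
$$
e^{ik/2}\,\mathrm{pr}(\Delta\le e^{-i})\le c^k\exp[\gamma\{i-(1-e^{-i})\log\rho\}]\le c^k\exp[\gamma\{1-(\log\rho-i)/2\}].
$$
The expectation in (22) is at most $e^{k/2}$ times one plus the sum of these terms. It is thus at most $c^k$, and $\mathcal I\le cD$ with a universal constant.

*The second group avoids small subspaces.* Let $P$ be a fixed projection of rank at most $l+1$ on the coordinates of the last $J_2$ blocks. We claim that
$$
\mathrm{pr}(\|g_2-Pg_2\|_2^2\le J_2/8)\le\{c_2l/(\eta n)\}^{J_2/4} \tag{23}
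$$
for a universal constant $c_2$.

Draw $v\sim N(0,P)$ independently of $g_2$. Let $\mathcal A$ be the event that $\|v\|_2^2\le2J_2+8(l+1)$ and that $v_i\ge1/2$ at $J_2/4$ or more positions in the support of $g_2$. Since $J_2\le l$, the norm bound allows only $O(l)$ coordinates with $v_i\ge1/2$. Given such a $v$, the number of them hit by $g_2$ is a sum of independent Bernoulli variables with mean $O(l/b)$. Hence $\mathrm{pr}(\mathcal A)\le\{cl/(bJ_2)\}^{J_2/4}$.

Now fix $g_2$ in the event in (23). At least $J_2/2$ of its support positions have $(Pg_2)_i\ge1/2$. If $v$ were drawn from $N(Pg_2,P)$, symmetry and Markov's inequality would give $\mathcal A$ probability at least $1/4$. The likelihood ratio of this law to $N(0,P)$ has second moment at most $e^{J_2}$. By the Cauchy–Schwarz inequality, $\mathrm{pr}(\mathcal A\mid g_2)\ge e^{-J_2}/16$. Comparing the two bounds proves (23).

*Conclusion.* Let $W$ be spanned by $E(y\mid U,z)$ and the leading $l$ eigenvectors of $\Omega_0$. Let $P$ project onto the restriction of $W$ to the last $J_2$ blocks. This $P$ is a function of $(G,Gy)$. By Fano's inequality and (23),
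$$
\mathrm{pr}(\|g_2-Pg_2\|_2^2\le J_2/8)\le\frac{cD}{\eta J\log\{\eta n/(c_2l)\}} .
$$
The right side can be made positive and at most $1/4$, as follows.

- If $\rho\le n^{1/2}$, then $l\le n^{1-\varepsilon/5}$ and $D/J\le1+2\log(en)/\log T_0$. It suffices to take $T_0$ and $J_0$ large.
- If $\rho>n^{1/2}$, then $T>n^{1/2}$, so $D\le5J$. Also $l\le2c_1^{1/2}n$ for large $J_0$. It suffices to take $c_1$ small.

Moreover, $\|\zeta\|_2^2\le4n$ with probability at least $3/4$. Therefore, with probability at least $1/2$,
$$
\|P_W^\perp y\|_2\ge(\rho n/8)^{1/2}-2n^{1/2}\ge(\rho n/32)^{1/2}.
$$
Let $\vartheta$ be the sum of the eigenvalues of $\Omega_0$ after the first $l$. Then $E(\|P_W^\perp y\|_2^2\mid U,z)\le\vartheta$, and Jensen's inequality gives $E(\vartheta\wedge\rho n)\ge\rho n/64$.

Form $\Omega_0'$ by capping the eigenvalues of $\Omega_0$ at $\rho n/l$, and scaling down to trace $\rho n$ if necessary. Its trace is at least $\vartheta\wedge\rho n$, so the prior is $(\rho,l)$-spread. ∎

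### A.5 Proof of Theorem 4

Put $\delta^2=1/m$. Draw independent standard Gaussian matrices $G_1$ and $G_2$, of sizes $n\times k$ and $n\times(m-k)$, and a Haar orthogonal matrix $O'$ of order $m$. Set
$$
Y=\big((1-\delta^2)^{1/2}Y_0+\delta G_1,\ G_2\big)O',
$$
and let $P$ project onto the span of the first $k$ rows of $O'$. Compute $\hat\Theta$ from $Y$. Let $W$ be spanned by its left singular vectors with singular values above $n^{1/2}/8$. Reject the null if $\|P_WYP\|_2\ge n^{1/2}/2$.

Under the null, $Y$ is standard Gaussian and independent of $O'$, and $E\dim W\le64R/n$. By Lemma 1,
$$
E(\|P_WYP\|_2^2\mid Y,W)\lesssim\|Y\|_2^2(\dim W+k)/m .
$$
Also $\|Y\|_2^2\le9n$ except with probability $e^{-n/2}$. Markov's inequality gives the required bound on the probability of rejection.

Under the alternative, condition on $(v,O,O')$. Then $Y$ has mean $C=(1-\delta^2)^{1/2}va^\top$ and row covariance $\Sigma=I-(1-\delta^2)aa^\top$, for a unit vector $a$ with $Pa=a$. The bound (6) applies whenever $v$ has at most $J$ nonzero entries.

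By Chebyshev's inequality, except with probability $O(1/J)$, the vector $v$ has at most $J$ nonzero entries and $\|Ya\|_2\ge3n^{1/2}/4$. By (6), $\|(\hat\Theta-Y)a\|_2\le n^{1/2}/8$ except with further probability $O\{(R+n)/(nm)\}$. Since $\|P_W^\perp\hat\Theta a\|_2\le n^{1/2}/8$, these events imply $\|P_WYa\|_2\ge n^{1/2}/2$, and the test rejects. ∎
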